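# Optimal Worst-Case Formation Time of Planar Spontaneous-Ordering Platoons with Locally Chosen Virtual Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much time spontaneous ordering can save when $N$ speed-limited robots form a platoon on a planar path. The platoon of Hu, Zhang, Yao, Ding and Cao keeps the robots' scalar virtual coordinates apart at all times, so their initial values fix the ordering. Suppose that each robot chooses its initial value from what it sees within distance $\rho$, and that the team starts within unit distance of a known, tightly packed platoon. The best ordering then gives a constant formation time, while a fixed ordering can need time of order $N$. We take the worst case over paths with bounded derivatives on which the packed platoon has bounded density. The optimal deterministic time has order $N^{2/3}/\rho$ for $1\le\rho\le N^{1/6}$, order $\sqrt N$ for $N^{1/6}\le\rho\le\sqrt N$, and order $N/\rho$ for $\sqrt N\le\rho\le N$. In every dimension $n\ge2$, the optimal expected time with randomization has order $\min\{\sqrt N,N/\rho\}$, and the optimal deterministic time without sensing has order $N^{n/(n+1)}$. The lower bounds use smooth simple closed paths that depend on $N$ and $\rho$, and they allow unlimited communication after initialization.

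**Index Terms:** Swarms, guiding vector fields, spontaneous ordering, target assignment, lower bounds.

## I. Introduction

Robots that patrol, survey or escort often have to travel in single file along a given path. A controller for this task must bring the robots to the path and decide who follows whom. The second decision can dominate the time needed, since a robot may start next to one place in the platoon and be sent to a distant one.

Guiding vector fields (GVFs) are a standard tool for the first task. Yao et al. [2] made the path parameter a virtual coordinate and obtained global convergence to closed and self-intersecting paths. The method was then extended to teams with a prescribed ordering [3]. To gain efficiency, Hu, Zhang, Yao, Ding and Cao [1] introduced the distributed GVF (DGVF) algorithm. Its robots exchange only virtual coordinates, and their ordering is *spontaneous*, meaning that it is determined by the initial condition. A version for surfaces followed [4]. However, these convergence theorems do not measure the time that spontaneous ordering saves.

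Quantitative results are known for the related problem of target assignment. Smith and Bullo [5] found the optimal worst-case completion time within a class of algorithms with limited communication range, and Yu, Chung and Voulgaris [6] studied the total distance traveled. In those works, robots can negotiate before their targets become final. The virtual coordinates of [1] never meet, so later messages cannot change the ordering. This brings the problem closer to sorting points by a universal order, as in routing [7], [8], proximity search [9] and Hilbert-curve matching [10]. To our knowledge, no earlier work determines how well known targets can be assigned by sorting locally computed values.

The initial virtual coordinates are left to the user in [1]. We let each robot choose its own from the robots within a physical distance $\rho$, and we optimize over all controllers with bounded speed. For the paths of Assumption 1 and starts within unit distance of the packed platoon, we prove the following worst-case results.

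1. In the plane, we determine the optimal deterministic formation time, up to constants, for all $\rho\le N$. Its order does not improve as $\rho$ grows from $N^{1/6}$ to $\sqrt N$.
2. In every dimension $n\ge2$, we determine the optimal randomized time. A constant formation time requires a radius of order $N$.
3. Without sensing, the optimal times have order $N^{n/(n+1)}$ for deterministic controllers and $\sqrt N$ for randomized ones. Ordering by the nearest platoon position can take time of order $N$, as a fixed ordering does.

For $n\ge3$, the deterministic bounds leave a gap when $N^{1/n^2}<\rho<\sqrt N$.

The deterministic bounds rest on one observation. Small displacements change the number of robots in a region, and some interval of ranks has to absorb the change. Our lower bound uses integrality to show that this interval cannot be short unless ranks fluctuate. Our upper bound gives different regions different intervals. The standard tools we use are shifted grids [11], geometric separators [12], moving-knife division [13] and the indistinguishability of local views [14].

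Section II sets up the problem, and Section III proves the bounds. Section IV specializes them to two and three dimensions, and Section V concludes.

We write $\mathbb Z_i^j=\{i,\dots,j\}$, and $\|\cdot\|$ is the Euclidean norm. Constants in $O(\cdot)$, $\gtrsim$ and $\asymp$ depend only on the fixed parameters $n,R,\mu,v$ introduced below.

## II. Preliminaries

### A. Paths and Slots

Consider $N\ge2$ robots with labels $i\in\mathbb Z_1^N$, positions $x_i\in\mathbb R^n$ and virtual coordinates $\omega_i\in\mathbb R$, where $n\ge2$. The desired path is a $C^2$ map $f:\mathbb R\to\mathbb R^n$. We scale its parameter so that the safe radius of [1] is $r=1$, and we fix the parametric interaction radius $R>1$. The *slots* $y_j=f(j)$, $j\in\mathbb Z_1^N$, are the positions of a tightly packed platoon.

**Assumption 1.** The path satisfies $\|f'\|,\|f''\|\le\mu$. The slots are distinct, and every half-open axis-parallel unit cube contains at most $\mu$ of them.

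Here $\mu$ is fixed and at least the absolute constant $\mu_0$ of Section III-B. Self-intersections are allowed.

A *start* is a list of distinct initial positions. It is a *$\delta$-start* if robots and slots can be matched one-to-one at distances at most $\delta$. In proofs we fix such a matching and speak of a robot's *partner*. The robots know the slots but not this matching.

### B. Spontaneous-Ordering Platoon

**Definition 1** ([1, Definition 2]). The robots form a *spontaneous-ordering platoon* if:

1. $x_i-f(\omega_i)\to0$ for all $i$;
2. all $\dot\omega_i$ tend to the same nonzero limit;
3. each gap between adjacent virtual coordinates tends to a limit in $(1,R)$;
4. $|\omega_i(t)-\omega_l(t)|>1$ for all $i\ne l$ and $t\ge0$.

By continuity and Claim 4, the rank $\pi(i)$ of $\omega_i$ in increasing order never changes. We measure the quality of the ordering by
$$\mathrm{cost}=\max_i\|x_i(0)-y_{\pi(i)}\|.$$

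The *formation time* $T$ is the first time from which all errors $\|x_i-f(\omega_i)\|$ stay at most $1/2$ and all adjacent gaps stay at most $R$. The platoon may be formed anywhere on the path.

### C. Problem Formulation

The *view* of a robot consists of its label and initial position, and those of all robots within distance $\rho$ of it. A controller, designed with knowledge of $f$, $N$ and $\rho$, is *admissible* if it meets three conditions.

- **C1:** $\|\dot x_i\|\le v$, where $v>\mu$ is fixed.
- **C2:** The $\omega_i$ are continuous, and Definition 1 holds from every start.
- **C3:** Each $\omega_i(0)$ is a function of the view of robot $i$.

A *randomized* controller may also use a shared random seed that is independent of the start. Communication and computation after time zero are unrestricted.

**Problem 1.** For $0\le\rho\le N$, find the order of
$$\mathcal T_{\rm det}(N,\rho)=\sup_{f}\ \inf_{\text{controllers}}\ \sup_{1\text{-starts}}T,$$
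where $f$ satisfies Assumption 1 and the controllers are admissible and deterministic. Do the same for $\mathcal T_{\rm ran}(N,\rho)$, defined with randomized controllers and $\mathbb E\,T$.

From now on, $b=\max\{1,\lceil\rho\rceil\}$.

## III. Main Technical Results

For the upper bounds, robot $i$ computes a *key* $\kappa_i\in\mathbb Z_1^N$ from its view and sets $\omega_i(0)=2(N\kappa_i+i)$. It then follows
$$\begin{aligned}\dot\omega_i&=1+\gamma\Big(\omega^*-\omega_i+\sum_{l\ne i}\alpha(|\omega_i-\omega_l|)\operatorname{sgn}(\omega_i-\omega_l)\Big),\\ \dot x_i&=f'(\omega_i)-(v-\mu)\operatorname{sat}\big(x_i-f(\omega_i)\big).\end{aligned}\tag{1}$$
Here $\omega^*=t+(N+1)/2$, the map $\operatorname{sat}$ is the projection onto the unit ball, and
$$\alpha(s)=\max\{0,(s-1)^{-1}-(R-1)^{-1}\},\qquad s>1.$$
The attraction and repulsion are those of [1]. We have saturated the physical feedback and removed the path error from $\dot\omega_i$.

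**Lemma 1.** *Under Assumption 1, for $\gamma$ large enough in terms of $N$, the controller (1) is admissible and has $T=O(1+\mathrm{cost})$.*

*Proof.* The proof is given in the Appendix. ∎

The rest of the argument has three steps. Step 1 constructs keys of small cost. Step 2 constructs paths on which a large cost forces a large formation time. Step 3 shows that a large cost is unavoidable on those paths.

### A. Step 1: Choosing the Keys

Assumption 1 is in force throughout this step. Suppose that $\|x_i(0)-y_{\kappa_i}\|\le A$ for all $i$, and that
$$\big|\#\{i:\kappa_i\le z\}-z\big|\le E\qquad\text{for all }z\in\mathbb Z_0^N.\tag{2}$$
Since $\#\{l:\kappa_l<\kappa_i\}<\pi(i)\le\#\{l:\kappa_l\le\kappa_i\}$, we have $|\pi(i)-\kappa_i|\le E$. Hence
$$\mathrm{cost}\le A+\mu E.\tag{3}$$

A *grid* is a partition of space into half-open cubes, called cells, by equally spaced coordinate hyperplanes, called walls. A set *$\delta$-cuts* a slot if the closed $\delta$-ball about the slot meets both the set and its complement.

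**Lemma 2.** *Let $S$ be a set of $m\ge1$ slots.*

*(i) For each $s>0$ there is a grid of side $s$ such that, for all $\delta>0$, only $O(\delta m/s)$ points of $S$ lie within distance $\delta$ of its walls. We call such a grid adapted to $S$.*

*(ii) There is a total order on $\mathbb R^n$ in which every initial segment $\delta$-cuts $O(\delta m^{1-1/n})$ points of $S$, for all $\delta\ge1$.*

*Proof.* (i) Reduce one coordinate of the points modulo $s$. By the weak-type Hardy–Littlewood maximal inequality, the centers of arcs holding more than $\lambda$ points per unit length form a set of measure $O(m/\lambda)$. If $\lambda$ is a large multiple of $m/s$, some point of the circle lies outside this set. Put the walls there, and repeat for each coordinate.

(ii) Take an adapted grid of side $s=m^{1/n}$. Order the cells in any way, and order each cell lexicographically. An initial segment splits at most one cell, and does so along a coordinate hyperplane. A cut slot is therefore within distance $\delta$ of a wall, or in a slab of thickness $2\delta$ inside that cell. There are $O(\delta m/s+\delta s^{n-1})$ such slots. ∎

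For an integer $B$ with $1\le B=O(N)$, the *coarse grid* is a grid of side $B$ adapted to all the slots. A cell $Q$ is *occupied* if it contains slots. We then write $I_Q$ for the set of their indices, $m_Q=|I_Q|$, and $\prec_Q$ for the order that Lemma 2(ii) gives for them.

Cut $\mathbb Z_1^N$ into *blocks* after each multiple of $B$. The slots of a block have diameter at most $\mu B$, so they meet $O(1)$ cells. Thus there are $O(N/B)$ pairs of a block and a cell that it meets. By Hölder's inequality, every family $\mathcal Q$ of occupied cells satisfies
$$\sum_{Q\in\mathcal Q}m_Q^{1-1/n}\le N^{1-1/n}|\mathcal Q|^{1/n}.\tag{4}$$

In every rule that uses the coarse grid, a robot in an occupied cell $Q$ takes a key in $I_Q$. Any other robot takes the index of a nearest slot. For a $\delta$-start, this gives $A\le\sqrt nB+\delta$.

**Lemma 3.** *There are rules, independent of $\delta$, with the following guarantees for all $\delta\ge1$ and all $\delta$-starts:*

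*(i) a randomized rule with $\rho=0$ and $\mathbb E\,\mathrm{cost}=O(\delta\sqrt N)$;*

*(ii) a deterministic rule with $\rho=0$ and $\mathrm{cost}=O(\delta N^{n/(n+1)})$;*

*(iii) for each $\rho>0$, a deterministic rule with $\mathrm{cost}=O(\delta+\delta N/\rho)$.*

*Proof.* (i) Let $B=\lceil\sqrt N\rceil$. Each robot in an occupied cell $Q$ draws its key independently and uniformly from $I_Q$. Only $O(\delta N/B)$ robots lie in a different cell from their partners. For the analysis, redraw their keys from their partners' cells.

The modified keys are independent, and $\sum_i\mathbb P(\kappa_i\le z)=z$. By symmetrization, their expected maximal error in (2) is at most
$$2\,\mathbb E\max_z\Big|\sum_{i:\kappa_i\le z}\varepsilon_i\Big|,$$
where the $\varepsilon_i$ are independent random signs. Given the keys, these sums are positions of an $N$-step random walk. Doob's $L^2$ inequality bounds the displayed quantity by $4\sqrt N$. Now apply (3).

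(ii) Let $B=\lceil N^{n/(n+1)}\rceil$. In each occupied cell $Q$, let $\beta$ map the slots, in the order $\prec_Q$, increasingly onto $I_Q$. A robot at $x\in Q$ takes the key $\beta(y)$, where $y$ is the last slot of $Q$ with $y\preceq_Q x$, or the first slot if there is none.

Let $U_z$ be the set of positions with key at most $z$. It contains exactly $z$ slots, and it meets each occupied cell in an initial segment. The error in (2) is at most the number of slots that $U_z$ $\delta$-cuts. By Lemma 2 and (4), this number is
$$O\Big(\delta N/B+\delta\sum_Qm_Q^{1-1/n}\Big)=O(\delta N/B^{1/n}).$$
The claim follows from (3).

(iii) Use a grid of side $\rho/\sqrt n$ adapted to all the slots. The robots of a cell see one another. They all compute the same injection of themselves into the slots, chosen to minimize the largest distance, and take the resulting indices as keys. Thus $A\le\delta$.

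Two robots with equal keys lie in different cells and are at most $2\delta$ apart, so their partners lie within distance $3\delta$ of a wall. Changing $O(\delta N/\rho)$ keys therefore turns the keys into a permutation. Hence $E=O(\delta N/\rho)$. ∎

The next rule combines the last two.

**Lemma 4.** *There is a deterministic rule whose cost on every $1$-start is $O(N^{n/(n+1)}/b+N^{1-1/n})$.*

*Proof.* For bounded $\rho$, use Lemma 3(ii). Otherwise, Lemma 2 gives an integer $k\asymp\rho$, $k\ge1$, such that an adapted grid of side $\rho/\sqrt n$ has at most a $1/k$ fraction of its slot set within distance $1$ of its walls. Put
$$B=\big\lceil N^{n/(n+1)}/k+N^{1-1/n}\big\rceil.$$
Divide each occupied coarse cell $Q$ into *tiles* by such a fine grid, adapted to the slots of $Q$.

Call a slot a *border* slot if it is within distance $1$ of a coarse wall. Call any other slot *floating* if it is within distance $1$ of a fine wall of its cell, and *safe* otherwise. The number $u_Q$ of floating slots in $Q$ is at most $m_Q/k$.

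*The rule.* We will choose a *window* $W_Q$ of $u_Q$ consecutive elements of $I_Q$. Let $\beta$ be a bijection from the slots of $Q$ to $I_Q$ that maps the floating slots, in the order $\prec_Q$, increasingly onto $W_Q$.

The robots of a tile see one another. They compute a common matching of the tile's safe slots to distinct robots of the tile, at distances at most $1$. It exists because the robot partnered with a safe slot lies in that slot's tile. A robot matched to $y$ takes the key $\beta(y)$.

All other robots are *free*. A free robot at $x\in Q$ takes $\beta(y)$, where $y$ is the last floating slot with $y\preceq_Q x$, or the first floating slot if there is none. If $u_Q=0$, it takes $\min I_Q$.

*The counting error.* Let $U_z$ be the set of positions at which a free robot would take a key at most $z$. Let $\partial_z$ be the number of slots that $U_z$ $1$-cuts. The numbers of robots and of slots in $U_z$ differ by at most $\partial_z$. The same holds for the numbers of matched robots and of safe slots in $U_z$. Moreover, a floating slot $y$ lies in $U_z$ exactly when $\beta(y)\le z$. Subtracting, and allowing for the $O(N/B)$ border slots, gives
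$$\big|\#\{i:\kappa_i\le z\}-z\big|\le2\partial_z+O(N/B).$$

Say that $Q$ is *active at $z$* if $u_Q\ge1$ and $\min W_Q\le z<\max W_Q$. An occupied cell that is not active lies entirely inside or entirely outside $U_z$. Lemma 2 therefore yields
$$\partial_z=O\Big(N/B+\sum_{Q\text{ active at }z}m_Q^{1-1/n}\Big).\tag{5}$$
By monotonicity, it suffices to treat multiples $z$ of $B$, at the price of adding $B$ to $E$.

*The windows.* If $I_Q$ meets at most $k$ blocks, one block contains at least $u_Q$ of its elements. Put $W_Q$ in that block. Then $Q$ is not active at any multiple of $B$.

There are $O(N/(kB))$ remaining cells with $u_Q\ge1$. Sort them by decreasing $m_Q$ and split them into groups of $k$, the last possibly smaller. In each $I_Q$, mark $k$ successive runs of $u_Q$ elements.

Process each group in rounds. In round $j$, select the unserved cell whose $j$th run ends first, and give it that run as its window. The later runs of all unserved cells begin after this window ends. So at most one cell per group is active at any $z$.

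In each group after the first, every weight $m_Q^{1-1/n}$ is at most the average weight of the preceding group. By (4), the sum in (5) is at most
$$N^{1-1/n}+O\Big(\frac1kN^{1-1/n}\Big(\frac N{kB}\Big)^{1/n}\Big)=O(B).$$
Also $N/B\le N^{1/n}\le B$. Hence $E=O(B)$, and (3) finishes the proof. ∎

### B. Step 2: Comb Paths

Call the first coordinate the *column* and the second the *height*. Fix positive integers $k,M,H,h,D$ and a positive even integer $w$. Put
$$\ell=D+2b+2.$$
A *comb* is built from a lattice walk as follows.

- **Fields.** Take $M$ lattice boxes, each with $w$ columns, heights $1,\dots,2kH$, and all other coordinates in $\mathbb Z_0^{h-1}$. Place them to the right of column $0$, with $\ell$ free columns before each. Split the heights into $k$ layers of thickness $2H$, numbered from the top. Outside the fields, the walk has all other coordinates equal to zero.
- **Teeth.** Tooth $\theta\in\mathbb Z_1^k$ has two lanes, at the two middle heights of layer $\theta$. The upper lane runs right from column $0$. In each field it visits every point in the upper half of the layer. To do so, it follows a Hamiltonian path of the cross-section forward in one column and backward in the next. Since $w$ is even, it leaves on the line on which it entered. The lower lane is its mirror image and runs left.
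- **Tips.** Let $X$ be the last column of the last field. The upper and lower lanes of tooth $\theta$ bend upward in columns $X+\theta\ell$ and $X+\theta\ell+1$, and are joined at height $2kH+\ell$. The top of the upper lane is the *tip*. Lower teeth reach farther right, so no teeth cross.
- **Spine.** The walk runs through the teeth in order and descends column $0$ between them. After the last tooth, it keeps descending until it has $N$ points. These points are the slots.

The number of points of the walk at height at least $-\ell$ is
$$K=2kHMwh^{n-2}+O\big(kM\ell+k^2(\ell+H)\big).\tag{6}$$
We require $4K\le N$. The slots below height $-\ell$ form the *reservoir*.

With $N'=\lceil R\rceil N$, close the walk by going $N'$ steps down, $N'$ steps left, up to the height of $y_1$, and right to $y_1$. Let $g$ be the periodic unit-speed parametrization of this simple polygon with $g(j)=y_j$.

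Near a corner, $g$ is congruent to $t\mapsto(t,|t|)/\sqrt2$. Replace $|t|$ by a fixed smooth function $\psi$ with $0\le\psi\le|t|$ and $\psi=|t|$ for $|t|\ge0.1$. This gives a smooth simple closed path $f$ of bounded curvature, with $f(j)=y_j$ and $\|f-g\|\le0.1$. It satisfies Assumption 1 with an absolute constant $\mu_0$.

**Lemma 5.** *On a comb, every admissible controller satisfies $\mathrm{cost}\le2vT+3$ from every $1$-start.*

*Proof.* Put $\Delta=vT+1.6$. The cost is at most $N$, so we may assume $\Delta<N$. Let $\xi_1<\dots<\xi_N$ be the virtual coordinates at time $T$. The robot of rank $j$ started within distance $vT+0.6$ of $g(\xi_j)$. Hence $g(\xi_j)$ is within distance $\Delta$ of a slot.

No slot lies left of column $0$ or below $y_N$. So a point of the closing arc at parameter distance $d$ from its nearer end is at distance at least $\min\{d,N'\}$ from all slots. Each $\xi_j$ therefore lies in $[1-\Delta,N+\Delta]$ modulo the period.

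Distinct translates of this interval are more than $2N'>R$ apart, so all $\xi_j$ lie in one translate. Shift it back to the interval itself. Since adjacent gaps exceed $1$, we get $|\xi_j-j|\le\Delta$. Thus $\mathrm{cost}\le vT+0.6+\Delta$. ∎

Call the robot at the tip of tooth $\theta$ *probe $\theta$*. The construction has three further properties.

- **P1:** The slots within distance $D$ of a tip are at most $2D+2$ consecutive slots of its tooth. So the ranks of a probe in two starts of cost at most $D$ differ by at most $3D$.
- **P2:** A slot fewer than $\ell$ columns away from a field belongs to that field or to a horizontal lane. Each tooth has at most $4D$ slots outside a given field and within distance $D$ of it.
- **P3:** If the cost is at most $D$, a robot within distance $\rho$ of the reservoir is assigned a slot of negative height. It is therefore ranked after every probe.

The *nominal start* places robot $j$ at $y_j$.

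### C. Step 3: Forcing a Large Cost

**Lemma 6.** *Consider a comb with $k=M=h=1$, $H=\ell$ and $w=4D$. There are two $1$-starts such that every rule satisfying C3, for every value of its seed, has cost greater than $D$ on at least one of them.*

*Proof.* The first start is the nominal one. For the second, move the $4D$ robots in the top row of the field to height $0$, keeping their columns. The robots of the field now occupy its translate by one unit downward, so this is a $1$-start.

Suppose that both costs are at most $D$. The probe has the same view in both starts. Every other robot with an unchanged view therefore stays on the same side of the probe in the ordering.

Any robot whose view changes is within distance $b$ of the vacated row or the new row. Its height is at least $2H-b\ge H+D+2$, or at most $b\le H-D-2$. By P2, its assigned slot is in the upper half of the field in the first case and in the lower half in the second. It precedes the probe in the first case and follows it in the second.

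Thus exactly the $4D$ moved robots change sides, all in the same direction. The probe's rank changes by $4D$, contradicting P1. ∎

For deterministic rules, let $q$ be a positive multiple of $2\cdot12^n$, and put
$$J=b^{n-1},\quad k=12^{n+1}b,\quad w=h=s=12bq,\quad H=\frac s{2k}.\tag{7}$$
Each field is then a cube of side $s$, in which each tooth has $s^n/k=Jq^n/12$ slots. For $1\le M\le kq$, put
$$D=\left\lfloor\frac{\lceil M/k\rceil\min\{q,J\}\,q^{n-1}}{40(n+1)}\right\rfloor\le\frac{Jq^n}{120}.\tag{8}$$

**Lemma 7.** *On a comb with parameters (7), (8) and $D\ge1$, every deterministic rule satisfying C3 has cost greater than $D$ on some $1$-start whose robots are at least $1/2$ apart.*

*Proof.* Suppose that the cost is at most $D$ on all such starts. We will find many small changes whose effects on one probe add up.

*(a) Sites and moves.* Divide each field into $q^n$ cubes of side $12b$, called *rooms*. The set
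$$\Gamma=\Big\{p\in(\mathbb Z_0^{b-1})^n:\ \sum_dp_d\equiv0\pmod b\Big\}$$
has $J$ points, no two on an axis-parallel line. Fix an enumeration of it. In the coordinates $(\mathbb Z_0^{12b-1})^n$ of a room, its *left*, *main* and *right sites* are the translates of $\Gamma$ by $(b,b,\dots,b)$, $(5b,b,\dots,b)$ and $(9b,b,\dots,b)$.

We modify the nominal start by giving each site a *state* $j\in\mathbb Z_{-J}^J$. If $j<0$, the robots on its first $|j|$ points are removed. If $j>0$, an extra robot is placed half a unit to the right of each of its first $j$ points.

Every site point has its own designated extra robot, taken from the reservoir. There are enough because $4K\le N$. The states will always sum to zero, and the removed robots fill the vacated reservoir slots. All robots stay at least $1/2$ apart.

We use two kinds of *moves*.

- A *room move* gives the left, main and right sites of a room the states $(-j,j,0)$ with $|j|\le J$, or $(-j,j+1,-1)$ with $-J\le j<J$.
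- A *row move* gives the states $J$ and $-J$ to two main sites in one axis-parallel row of rooms of a field.

Moves are *compatible* if their rooms and rows are disjoint. We claim that compatible moves produce a $1$-start. It suffices to join the points with extra robots to the emptied points by disjoint lattice paths. Each extra robot is then matched to the first slot of its path, and each robot on the path to the next slot.

Join corresponding points of the two sites by straight segments. These lie on distinct lines, and they settle every move except $(-j,j+1,-1)$. In that move, the segments between the left and main sites leave one extra robot, on a line that no segment uses. Follow this line to column $6b$ of the room. Then go to the emptied point of the right site, staying in the room and in columns at least $6b$. This proves the claim.

*(b) Effects add up.* The *zone* of a site is the closed $b$-neighborhood of the corresponding translate of $[0,b]^n$. Zones are disjoint and lie in their rooms. The views of the robots in a zone depend only on the state of its site. A robot outside all zones and farther than $\rho$ from the reservoir has a fixed view.

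In particular, the probes have fixed initial coordinates, which satisfy $\lambda_1<\dots<\lambda_k$ by P1. Set $\lambda_0=-\infty$ and $\lambda_{k+1}=+\infty$. For a site $S$, count the robots in its zone whose initial coordinate is below $\lambda_\theta$. Let $F_{S,\theta}(j)$ be this count in state $j$ minus the count in state $0$. The *$\theta$-effect* of a move is the sum of these integers over its sites.

For $1\le\theta\le k$, P3 shows that compatible moves change the rank of probe $\theta$ by the sum of their $\theta$-effects. Apply only the moves with positive effect, and separately only those with negative effect. By P1, every compatible family satisfies
$$\sum|\theta\text{-effect}|\le6D.\tag{9}$$

*(c) Some probe has no dominant slope.* Fix a field. Call a room *$\theta$-linear* if all its room moves have $\theta$-effect zero. Subtracting the equations for the two types of room move gives
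$$F_{{\rm main},\theta}(j+1)-F_{{\rm main},\theta}(j)=-F_{{\rm right},\theta}(-1).$$
So $F_{{\rm main},\theta}(j)=\sigma j$ for an integer $\sigma$, the *$\theta$-slope* of the room. Every room has $0$-slope $0$ and $(k+1)$-slope $1$.

We claim that, for some $\theta\in\mathbb Z_1^k$, no $\theta$-slope is shared by more than two thirds of the rooms. Otherwise, let $\sigma_\theta$ be the dominant slope for each $\theta$. These integers run from $\sigma_0=0$ to $\sigma_{k+1}=1$, so $\sigma_{\theta+1}\ge\sigma_\theta+1$ for some $\theta$. More than $q^n/3$ rooms have both of these slopes.

In such a room, count the robots of the main zone with coordinate in $[\lambda_\theta,\lambda_{\theta+1})$. This count drops by at least $J$ when the state goes from $0$ to $-J$. It is therefore at least $J$ in the nominal start.

Hence more than $Jq^n/3$ robots of the field have nominal coordinates in this interval. By P1 and P2, their assigned slots lie in teeth $\theta$ and $\theta+1$ (those that exist), within distance $D$ of the field. By (8), the number of such slots is at most
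$$2(Jq^n/12+4D)<Jq^n/3.$$
This contradiction proves the claim.

*(d) That probe is affected by many moves.* Fix $\theta$ as in the claim, and let $\epsilon=1/(6(n+1))$. If at least $\epsilon q^n$ rooms are not $\theta$-linear, take one room move of nonzero effect in each.

Otherwise, choose two rooms independently and uniformly. Pass from the first to the second by changing one coordinate at a time. Each of the $n+1$ rooms visited is uniform, so all are linear with probability at least $5/6$. The two ends are linear with equal slopes with probability at most $2/3$.

With probability at least $1/6$, some step therefore joins linear rooms of different slopes. In one of the $n$ directions, at least $q^{n-1}/(6n)$ rows contain such a pair. Each of these rows supports a move of absolute effect at least $J$.

In both cases, the field contains compatible moves of total absolute $\theta$-effect at least $\epsilon\min\{q,J\}q^{n-1}$. One value of $\theta$ occurs for at least $\lceil M/k\rceil$ fields. By (8), their moves have total absolute effect at least $40D/6>6D$, contradicting (9). ∎

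**Theorem 1.** *Fix $n\ge2$, $R>1$ and $v>\mu\ge\mu_0$. For $N\ge2$ and $0\le\rho\le N$, with $b=\max\{1,\lceil\rho\rceil\}$, the quantities of Problem 1 satisfy:*

*(i) $\mathcal T_{\rm ran}\asymp\min\{\sqrt N,\,N/b\}$.*

*(ii) $\mathcal T_{\rm det}=O\big(\min\{N^{n/(n+1)}/b+N^{1-1/n},\ N/b\}\big)$.*

*(iii) The bound in (ii) is tight if $n=2$, if $\rho\le N^{1/n^2}$, or if $\rho\ge\sqrt N$.*

*The lower bounds hold on smooth simple closed paths of bounded curvature, with robots initially at least $1/2$ apart.*

*Proof.* The upper bounds follow from Lemmas 1, 3 and 4.

A constant lower bound always holds. Put the slots on the bottom side of a long smoothed rectangle, and start the robots one unit below them. Then $T\ge0.4/v$. We may therefore assume that $N$ and the claimed lower bounds are large.

For (i), take the comb of Lemma 6 with $D=\lfloor c\min\{\sqrt N,N/b\}\rfloor$. By (6), $K=O(D(D+b))$, so $4K\le N$ for a small constant $c>0$. By Lemmas 5 and 6, the two formation times sum to at least $(D-3)/(2v)$ for every seed. One of the two starts therefore has $\mathbb E\,T\gtrsim D$.

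For (iii), first let $\rho\le N^{1/n^2}$. Lemmas 5 and 7 give $\mathcal T_{\rm det}\ge(D-3)/(2v)$ whenever the comb (7), (8) has $D\ge1$ and $4K\le N$. Write $m=\lceil M/k\rceil\le q$. Then $\ell+H=O(ms^{n-1})$ and $bm\le s$, so (6) becomes
$$K=O(Ms^n+b^2ms^{n-1}).$$
We make two choices of parameters. In each, a small constant $c$ ensures $4K\le N$.

- If $\rho\le N^{1/(n(n+1))}$, take $M=kq$ and the largest allowed $q$ with $s\le cN^{1/(n+1)}$. Then $K=O(s^{n+1})$. Also $q\asymp N^{1/(n+1)}/b\gtrsim J$, so $D\asymp Jq^n\asymp N^{n/(n+1)}/b$.
- If $\rho\le N^{1/n^2}$, take $M=1$ and the largest allowed $q$ with $s\le cN^{1/n}$. Then $K=O(s^n+b^2s^{n-1})$, where $b^2\le4N^{1/n}$. Also $q\asymp N^{1/n}/b\gtrsim J$, so $D\asymp Jq^{n-1}\asymp N^{1-1/n}$.

When $\rho>N^{1/(n(n+1))}$, the term $N^{n/(n+1)}/b$ is at most $N^{1-1/n}$. So these two choices prove tightness for all $\rho\le N^{1/n^2}$.

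For $\rho\ge\sqrt N$, and for $n=2$ with $\rho\ge N^{1/6}$, the bound in (ii) has the same order as (i). Since $\mathcal T_{\rm det}\ge\mathcal T_{\rm ran}$, this covers the remaining cases. ∎

**Remark 1.** The DGVF algorithm of [1] has no speed limit. Lemma 5 holds for each trajectory with $v$ equal to its peak speed. For that algorithm, with any gains and any initialization satisfying C3, the lower bounds therefore apply to the product of peak speed and formation time.

**Remark 2.** Definition 1 separates only the virtual coordinates, and we make no claim that (1) avoids physical collisions. The lower bounds remain valid if collision avoidance is also required.

## IV. The 2D and 3D Cases

**Corollary 1.** *In the setting of Theorem 1 with $n=2$, the optimal worst-case formation times have the following orders.*

| Radius | Deterministic | Randomized |
|---|---|---|
| $0\le\rho\le1$ | $N^{2/3}$ | $\sqrt N$ |
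| $1\le\rho\le N^{1/6}$ | $N^{2/3}/\rho$ | $\sqrt N$ |
| $N^{1/6}\le\rho\le\sqrt N$ | $\sqrt N$ | $\sqrt N$ |
| $\sqrt N\le\rho\le N$ | $N/\rho$ | $N/\rho$ |

For $n=3$, the randomized column is unchanged. The deterministic time has order $N^{3/4}/b$ for $\rho\le N^{1/12}$, order $N^{2/3}$ for $N^{1/12}\le\rho\le N^{1/9}$, and order $N/\rho$ for $\sqrt N\le\rho\le N$. In the remaining range, our bounds place it between orders $\sqrt N$ and $\min\{N^{2/3},N/\rho\}$.

Two familiar initializations do much worse. Every ordering has cost $O(N)$ from a $1$-start, and both of the following reach this order.

*Fixed ordering.* On any comb, put the robots on the slots in the reverse of the prescribed order. The robot of rank $1$ starts at $y_N$, at distance at least $3N/4$ from $y_1$. Lemma 5 gives $T\gtrsim N$.

*Ordering by the nearest slot.* Take the comb with $k=M=H=h=D=b=1$ and $w\asymp N$, whose field is a straight two-lane road. Modify the nominal start by lifting the robots in the lower row of the field by $2/3$. Every robot in the field is now nearest to an upper slot. The two robots at its right end receive ranks $2w+O(1)$, and the corresponding slots are $w-O(1)$ columns away. Again $T\gtrsim N$.

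By comparison, the rule of Lemma 3(i) needs no sensing and only private randomness. With (1), it achieves $\mathbb E\,T=O(\delta\sqrt N)$ from every $\delta$-start with $\delta\ge1$, on every path satisfying Assumption 1.

## V. Conclusion

We have measured the worst-case benefit of spontaneous ordering when the initial virtual coordinates are chosen locally and the team starts near a known packed platoon. Without sensing, the formation time falls from order $N$ to $N^{n/(n+1)}$ deterministically and to $\sqrt N$ with randomization, and no admissible controller does better. In the plane, the dependence on the sensing radius is determined for all $\rho\le N$. The results are asymptotic, and the constants have not been optimized. The deterministic order for $n\ge3$ and $N^{1/n^2}<\rho<\sqrt N$ remains open.

## Appendix: Proof of Lemma 1

Conditions C1 and C3 are immediate, and the initial gaps are at least $2$. Let $\xi_j$ be the $j$th smallest of the numbers $\omega_i-\omega^*$. Then $\dot\xi=-\gamma\nabla V(\xi)$, where
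$$V(\xi)=\frac12\sum_j\xi_j^2+\sum_{j<l}\int_{\xi_l-\xi_j}^\infty\alpha(s)\,ds$$
is an attraction–repulsion potential of the kind used in [1].

On the convex set where all gaps $\xi_{j+1}-\xi_j$ exceed $1$, the function $V$ is $1$-strongly convex and has a locally Lipschitz gradient. It tends to infinity at the boundary and at infinity. So the solution exists for all time, Claim 4 holds, and the unique minimizer $a$ satisfies
$$\|\xi(t)-a\|\le e^{-\gamma t}\|\xi(0)-a\|.\tag{10}$$
In particular $\dot\omega_i\to1$, which is Claim 2.

Summing all the equations $\nabla V(a)=0$ gives $\sum_ja_j=0$. Summing the first $m$ of them, for $1\le m<N$, gives
$$\sum_{j\le m<l}\alpha(a_l-a_j)=-\sum_{j\le m}a_j=\frac1N\sum_{j\le m<l}(a_l-a_j)\ge\frac{m(N-m)}2.$$
A nonzero term on the left has $l-j<R$, so there are at most $R^2$ such terms. Each is at most $\alpha(a_{m+1}-a_m)$. Hence $\alpha(a_{m+1}-a_m)\ge(N-1)/(2R^2)$.

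It follows that $a_{m+1}-a_m<R$, which gives Claim 3, and that $a_{m+1}-a_m\le1+2R^2/(N-1)$. Together with $\sum_ja_j=0$, this yields
$$|\omega^*(0)+a_j-j|\le2R^2.$$

For the robot $i$ of rank $j$, put $e_i=x_i-f(\omega^*+a_j)$. Then $\|e_i(0)\|\le\mathrm{cost}+2\mu R^2$. Since $\operatorname{sat}$ is $1$-Lipschitz,
$$\dot e_i=-(v-\mu)\operatorname{sat}(e_i)+d_i,\qquad\|d_i\|\le\mu(1+v)\|\xi-a\|.$$

Without $d_i$, the norm of a solution decreases at rate $(v-\mu)\min\{1,\|e_i\|\}$. It tends to zero, and it is below $1/4$ after time $(\|e_i(0)\|+2)/(v-\mu)$. Since $\operatorname{sat}$ is monotone, the perturbed and unperturbed solutions that agree at any time $t_0$ later differ by at most $\int_{t_0}^\infty\|d_i\|\,dt$. With (10), this proves Claim 1.

Finally, $\|\xi(0)-a\|=O(N^{5/2})$ for all keys. By (10), we can choose $\gamma$, independently of the start, so that $\int_0^\infty\|d_i\|\,dt\le1/8$. We can also ensure that, for $t\ge1$, all gaps are below $R$ and $\mu\|\xi-a\|\le1/8$. The errors $\|x_i-f(\omega_i)\|$ are then at most $1/4+1/8+1/8$ after time $1+\max_i(\|e_i(0)\|+2)/(v-\mu)$. Therefore
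$$T\le1+\frac{\mathrm{cost}+2\mu R^2+2}{v-\mu}.\qquad∎$$
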